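# Shuffled Recall in Consensus Networks: Near-Optimal Orders for Reading a Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that mixes its current local average with the one computed $m$ steps earlier keeps $m$ registers and reads them cyclically. This paper asks whether another reading order rejects noise better with the same storage and communication. We consider connected undirected graphs on $n$ agents, a fixed memory factor, coupling gains $0<\beta<2/\lambda_n$, and orders chosen independently of the noise. Every order achieves consensus in the absence of noise. When all agents read the same uniformly random register, we obtain the $H_2$ metric in closed form. With balanced weights, it is within a factor $3$ of the optimum over all orders. With $m=n$ and a suitable gain, it then keeps the variance per agent below $3$ on unweighted stars, rings and chains, where every common fixed depth leaves at least order $\sqrt n$, $\ln n$ and $\ln n$, respectively. For $\beta\le1/\lambda_n$, this order is asymptotically optimal as $m\to\infty$ among orders common to all agents, and independent random reading is asymptotically optimal as $m,n\to\infty$ among all orders. Both statements are uniform over graphs. For $1/\lambda_2\le\beta<2/\lambda_n$, recalling the most recent memory is exactly optimal among common orders.

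## I. Introduction

Local averaging brings a group of agents to agreement, but persistent noise keeps pulling them apart. The remaining disagreement is measured by the $H_2$ performance metric. For memoryless protocols, this metric is governed by the reciprocals of the nonzero Laplacian eigenvalues, so its value per agent can grow without bound with the network [2]–[4].

Memory has mostly been studied as a means of acceleration. One stored state improves the convergence rate [5], and further stored states do not improve its worst case over a spectral interval [6], [7]. The effect of two-step recursions on noise amplification is analyzed in [8]. Bhaskar et al. [9] proposed storing the previous local average. Delays have been studied separately, as constraints imposed on the network. See [10], [11] for the variance under constant delays, and [12], [13] for convergence under varying ones.

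The closest work is that of Wang, Liu, Xiao, Duan and Zheng [1]. Each of their agents combines its current local average, with weight $\alpha$, and the local average from $\theta$ steps earlier, with weight $1-\alpha$. They compute the $H_2$ metric. For $\alpha=1/2$, they prove that the largest available depth is best when $\beta\le1/\lambda_n$, and that depth one is best when $1/\lambda_2\le\beta<2/\lambda_n$.

Section V-C of [1] gives the limit of this metric as $\theta\to\infty$ in the form $\sum_k2/(2-\phi_k^2)$, where $\phi_k=1-\beta\lambda_k$. This would bound the variance per agent by $2$ on every graph. The limit is in fact $\sum_k(1-\phi_k^2)^{-1/2}$ (Lemma 3), which admits no such bound. A noise sample can pass through $l$ updates along $2^l$ routes. Under a fixed depth these routes end at only $l+1$ distinct times, where they add coherently. The value stated in [1] is what one would get if no two routes met.

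The routes meet because the stored values are read in the order in which they were written. This leads to our question: *in which order should an agent read its memory?* We know of no earlier work that treats this order as a design variable for consensus. For connected undirected graphs, $0<\beta<2/\lambda_n$, and orders independent of the noise, our contributions are the following.

1) Every order achieves noise-free consensus, even when the resulting depths are unbounded and differ among agents.

2) We compute the metric exactly when all agents read the same random register. For $\alpha=1/2$ it tends to $\sum_k2/(2-\phi_k^2)$ as the number $m$ of registers grows. Thus the value stated in [1] can be approached, still with one recalled value per step. The improvement over the best common fixed depth can be arbitrarily large.

3) We prove matching lower bounds. For $\alpha=1/2$, no order improves on this one by more than a factor $3$. For $\beta\le1/\lambda_n$, random reading is asymptotically optimal, uniformly over graphs: shared randomness among common orders as $m\to\infty$, and independent randomness among all orders as $m,n\to\infty$. For $\beta\ge1/\lambda_2$, depth one is exactly optimal among common orders, for every $\alpha\in(0,1)$.

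Several ideas are borrowed. Reading and replacing a random table entry is the shuffle of MacLaren and Marsaglia [14], and random recall is also used for decorrelation in experience replay [15]. The contrast between routes that merge and routes that stay apart parallels that between random walks on abelian and free groups [16]. Conserving the mass held in delay buffers is familiar from [13]. Our lower bounds use storage functions in the sense of Willems [17], and Lemma 4 is modeled on Julia's lemma for bounded analytic functions.

Section II collects preliminaries and Section III states the problem. Section IV contains the main results, Section V discusses them, and Section VI concludes.

**Notations:** $\mathbf 1$ is the all-one vector, $\mathbf e_i$ is a standard basis vector, and $\Psi=I-\frac1n\mathbf 1\mathbf 1^\top$. The matrix $\mathrm{Diag}(M)$ is the diagonal part of $M$, and $\mathrm{diag}(\nu)$ has the vector $\nu$ on its diagonal. The entrywise product is $\circ$. For vectors and matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. For a transfer function, $\|\cdot\|_2^2$ is the sum of squares of its impulse response. Constants in $O(\cdot)$ depend only on $\alpha$.

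## II. Preliminaries

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ vertices, positive edge weights and largest weighted degree $d_{\max}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Note that $d_{\max}\le\lambda_n$.

**Definition 1** (Time means). Given horizons $T_j\to\infty$ and a bounded scalar or vector sequence $f$, put
$$\langle f\rangle=\lim_{j\to\infty}\frac1{T_j}\sum_{t=1}^{T_j}f(t),\qquad \mathrm{sd}(f)=\big\langle\|f-\langle f\rangle\|^2\big\rangle^{1/2}.$$

Each argument below involves finitely many bounded sequences. We always pass to a subsequence of horizons along which their means, and the means of their pairwise products, exist. Both quantities are invariant under time shifts. Moreover, $\mathrm{sd}$ is a seminorm and $\langle\|f\|^2\rangle=\|\langle f\rangle\|^2+\mathrm{sd}(f)^2$.

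The next lemma restates the stability test and the autocovariances of a second-order autoregression.

**Lemma 1** ([18]). *Let $\chi(\zeta)=\zeta^2+c_1\zeta+c_0$ be real, with $|c_0|<1$ and $\chi(\pm1)>0$. Then $\chi$ is Schur stable, and every real polynomial $N$ of degree at most one satisfies*
$$\Big\|\frac N\chi\Big\|_2^2=\frac1{2(1-c_0)}\Big[\frac{N(1)^2}{\chi(1)}+\frac{N(-1)^2}{\chi(-1)}\Big].$$

## III. Problem Statement

Throughout, $\alpha\in(0,1)$, $\bar\alpha=1-\alpha$ and $0<\beta<2/\lambda_n$. The matrix $W=I-\beta L$ has eigenvalues $\phi_k=1-\beta\lambda_k$, with $|\phi_k|<1$ for $k\ge2$. As in [1], the states and local averages are
$$x(t+1)=u(t)+\omega(t),\qquad \varphi(t)=Wx(t),\tag{1}$$
where $\omega$ is zero-mean white noise with identity covariance.

Agent $i$ has $m$ registers $r_{i,1},\dots,r_{i,m}$. At time $t$ it reads register $J_i(t)$, uses its content, and overwrites it:
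$$p_i(t)=r_{i,J_i(t)}(t),\qquad u_i(t)=\alpha\varphi_i(t)+\bar\alpha p_i(t),\qquad r_{i,J_i(t)}(t+1)=\varphi_i(t).\tag{2}$$
The other registers are unchanged.

The array $J$ is called an *order*. It may be deterministic, or random and independent of the noise. It is *common* if $J_i(t)$ does not depend on $i$. Three orders are of particular interest.

- *Fixed depth* $\theta\le m$ is the common order $J_i(t)=1+(t\bmod\theta)$. It recalls $\varphi_i(t-\theta)$ and is the protocol of [1].
- The *shared random order* $J^{\rm sh}$ is common, with uniform indices that are independent over time.
- The *independent random order* $J^{\rm ind}$ has uniform indices that are independent over both time and agents.

Starting from zero states and registers, define
$$\rho(J)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\Psi x(t)\|^2.$$
For a fixed depth, this is the $H_2$ metric of [1]. Our aim is to minimize it over $J$. By Fatou's lemma, a lower bound for all deterministic orders also holds for random orders.

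Define $\rho_k(J)$ in the same way, with $(v_k^\top x)^2$ in place of $\|\Psi x\|^2$. Then $\rho\ge\sum_{k\ge2}\rho_k$, and the latest noise sample gives $\rho_k\ge1$.

Under a common order, projecting states and registers onto $v_k$ gives (1)–(2) with one agent and with $W$ replaced by $\phi=\phi_k$. We call this the *scalar system*. Each of its registers holds $\phi$ times an earlier state, or zero. For $|\phi|<1$, convexity and induction therefore give
$$\mathbb E\,x(t)^2\le(1-\phi^2)^{-1}.\tag{3}$$

The results are expressed through
$$q=\alpha^2+\bar\alpha^2=1-2\alpha\bar\alpha,\quad \mu=1+\bar\alpha m,\quad \Phi=\sum_{k=2}^n\frac1{1-q\phi_k^2},\quad \mathcal K=\sum_{k=2}^n\frac1{2\beta\lambda_k},$$
and through the matrix $X$ below. The quantity $\mathcal K$ is the Kirchhoff index divided by $2\beta n$.

**Lemma 2.** *Let $\mathcal M(Y)=\alpha^2WYW+\bar\alpha^2\mathrm{Diag}(WYW)$ and $X_l=\mathcal M^l(I)$. Then $X_l\succeq0$ and $\mathrm{Tr}\,X_l\le nq^l$, and $X=\sum_{l\ge0}X_l$ is the unique solution of $X=I+\mathcal M(X)$.*

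*Proof.* The map $\mathcal M$ preserves semidefiniteness, and $\mathrm{Tr}\,\mathcal M(Y)=q\,\mathrm{Tr}(W^2Y)$. It also contracts the Frobenius norm by the factor $q<1$. ∎

## IV. Main Results

### A. Consensus Analysis

Put $S_i=\bar\alpha\sum_jr_{i,j}$ and $R=\bar\alpha\sum_{i,j}r_{i,j}^2$. Whichever registers are read, (2) gives
$$S(t+1)=S+\varphi-u,\qquad R(t+1)=R+\|\varphi\|^2-\|u\|^2-\alpha\bar\alpha\|\varphi-p\|^2,\tag{4}$$
with the right sides evaluated at $t$. Without noise, the *mass* $\mathbf 1^\top(x+S)$ is therefore conserved, and the *energy* $\mathcal E=\|x\|^2+R$ satisfies
$$\mathcal E(t)-\mathcal E(t+1)=x^\top(I-W^2)x+\alpha\bar\alpha\|\varphi-p\|^2\ge0.\tag{5}$$

**Theorem 1.** *Without noise, $\Psi x(t)\to0$ for every order and all initial values. Suppose also that $r_{i,j}(0)=x_i(0)$ and that, for some $B$, there are arbitrarily late windows of $B$ steps in which every register is read. Then every $x_i(t)$ tends to the average of the initial states.*

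The proof is in Appendix A. Both random orders satisfy the window condition almost surely.

### B. Robustness Analysis

We first record the baseline for fixed depths.

**Lemma 3.** *For every fixed depth and every $\alpha$, a mode with $\phi_k\in[0,1)$ has $\rho_k\ge(1-\phi_k^2)^{-1/2}$. For $\alpha=1/2$, the metric tends to $\sum_{k\ge2}(1-\phi_k^2)^{-1/2}$ as the depth tends to infinity.*

The proof is in Appendix B. The limit also follows from the continued fractions in [1, Corollary 1]. Random reading removes this barrier.

**Theorem 2.** *For every $m\ge1$, we have $\rho(J^{\rm sh})=\sum_{k=2}^n\varpi_m(\phi_k)$, where*
$$\varpi_m(\phi)=\frac{m(1-\phi)+\alpha\phi}{(1-\phi)\,[\,m(1-q\phi^2)+\alpha\phi(1+\phi)\,]}.\tag{6}$$
*In particular, $\rho(J^{\rm sh})\to\Phi$ as $m\to\infty$, and*
$$\rho(J^{\rm sh})\le\Phi+\mathcal K/\mu.\tag{7}$$

*Proof.* Consider the scalar system. The second-moment matrix of $(x,r_1,\dots,r_m)$ starts at zero and evolves by a fixed affine map that preserves the semidefinite order. Hence it is nondecreasing, and by (3) it converges. All moments below are limits as $t\to\infty$.

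Let $\bar r$ be the mean of the registers and let $d=\varphi-p$. Then
$$x(t+1)=\varphi-\bar\alpha d+\omega,\qquad \bar r(t+1)=\bar r+d/m.$$
Write $V=\mathbb Ex^2$, $C=\mathbb E[x\bar r]$ and $D=\mathbb Ed^2$.

Stationarity of $\mathbb E\sum_jr_j^2$ gives $\mathbb Ep^2=\phi^2V$. The index is uniform and independent of the current state and registers, so $\mathbb E[\varphi p]=\phi C$. Hence
$$D=2\phi^2V-2\phi C,\qquad \mathbb E[\varphi d]=D/2.$$
Stationarity of $\mathbb E\bar r^2$ gives $\mathbb E[\bar rd]=-D/(2m)$. Stationarity of $V$ and $C$ now reads
$$V=\phi^2V-\alpha\bar\alpha D+1,\qquad C=\phi C+\frac D{2m}+\frac{\bar\alpha D}{2m}-\frac{\bar\alpha D}m=\phi C+\frac{\alpha D}{2m}.$$
Eliminating $C$ and $D$ yields
$$\frac1V=1-q\phi^2-(1-q)\phi^2\,\frac{\alpha\phi}{m(1-\phi)+\alpha\phi},\tag{8}$$
which is (6).

Let $Q$ be the square bracket in (6). Then $Q\ge(1+\phi)(1-\bar\alpha\phi)>0$, and
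$$\varpi_m(\phi)-\frac1{1-q\phi^2}=\frac{1-q}{1-q\phi^2}\cdot\frac{\alpha\phi^3}{(1-\phi)Q}.$$
For $\phi\le0$ this is nonpositive. For $\phi>0$ we have $Q\ge2\alpha\bar\alpha m+2\alpha\phi^3\ge2\alpha\mu\phi^3$, so it is at most $1/(2\mu(1-\phi))$. Summing over the modes proves (7). ∎

The agents can also randomize without any coordination.

**Theorem 3.** *There is $m_0$, depending only on $\alpha$, such that for $m\ge m_0$,*
$$\rho(J^{\rm ind})\le\mathrm{Tr}\,X+\mathcal K/\mu+O(n/m).$$

The proof is in Appendix C.

### C. Optimality Analysis

For a deterministic order, write $x(t)=\sum_{s=1}^tG(t,s)\omega(s-1)$. Let $\mathcal S=\{k\ge2:\phi_k\ge0\}$. For $k\in\mathcal S$, put $z_k=1-\beta\lambda_k/\mu\in(0,1)$ and
$$\Lambda_k(t)=\sum_{s=1}^t\Big[\frac{2z_k^{t-s}}\mu\,v_k^\top G(t,s)v_k-\frac{z_k^{2(t-s)}}{\mu^2}\Big].$$
The next lemma limits what $m$ registers can do for a slow mode. It applies even when different orders at different agents couple the modes.

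**Lemma 4.** *For every deterministic order and every $k\in\mathcal S$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Lambda_k(t)\ge\frac1{\mu(1-\phi_k^2)}\ge\frac1{2\mu\beta\lambda_k}.$$

The proof is in Appendix D.

**Theorem 4.** *Let $\ell=\min\{m,n\}$.*

*1) Every order satisfies $\rho(J)\ge\max\{n-1,\mathcal K/\mu\}$. Consequently,*
$$\rho(J^{\rm sh})\le\Big(1+\frac1{2\alpha\bar\alpha}\Big)\inf_J\rho(J).$$

*2) If $\beta\le1/d_{\max}$ and $m\ge2$, every order satisfies*
$$\rho(J)\ge\mathrm{Tr}\,X+\mathcal K/\mu-O(n\ln\ell/\ell).$$
*If also $m\ge m_0$, then $\rho(J^{\rm ind})\le(1+O(\ln\ell/\ell))\inf_J\rho(J)$.*

*3) If $\beta\le1/\lambda_n$ and $m\ge2$, every common order satisfies*
$$\rho(J)\ge\Phi+\mathcal K/\mu-O(n\ln m/m).$$
*Consequently, $\rho(J^{\rm sh})\le(1+O(\ln m/m))\inf_{J\text{ common}}\rho(J)$.*

*Proof.* The ratio estimates follow from the lower bounds, Theorems 2 and 3, and the inequalities $\rho\ge n-1$ and $\Phi\le(n-1)/(2\alpha\bar\alpha)$. It remains to prove the lower bounds for deterministic orders.

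**Proof of 1).** Since $g^2\ge2gy-y^2$ for all real $g,y$,
$$\mathbb E(v_k^\top x(t))^2\ge\sum_s\big(v_k^\top G(t,s)v_k\big)^2\ge\Lambda_k(t)\qquad(k\in\mathcal S).$$
Lemma 4 gives $\rho_k\ge1/(2\mu\beta\lambda_k)$ for $k\in\mathcal S$. For the other modes $\beta\lambda_k>1$, so the same bound follows from $\rho_k\ge1$. Sum over $k$.

**Proof of 2).** Here $W$ is entrywise nonnegative and doubly stochastic. We test the response $G$ against the sum of two kernels, one for short routes and one for slow modes.

*Short routes.* Let $\sigma_i(t)$ be the time at which the value $p_i(t)$ was written, with $\sigma_i(t)=0$ for initial contents. Each stored value is read at most once, so $\sigma_i(t)\to\infty$.

Decompose $G=\sum_{l\ge0}G_l$ according to the number of factors $W$. Thus $G_0(t,s)$ is $I$ for $t=s$ and zero otherwise, every $G_l(t,s)$ vanishes for $t<s$, and
$$\mathbf e_i^\top G_{l+1}(t+1,s)=\mathbf e_i^\top W\big[\alpha G_l(t,s)+\bar\alpha G_l(\sigma_i(t),s)\big].\tag{9}$$
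By induction, $G_l\ge0$ and $\sum_sG_l(t,s)\mathbf 1\le\mathbf 1$.

Let $M_l(t)=\sum_sG_l(t,s)G_l(t,s)^\top$. Inserting (9) and discarding nonnegative terms gives
$$[M_{l+1}(t+1)]_{ij}\ge\alpha^2[WM_l(t)W]_{ij}+\delta_{ij}\,\bar\alpha^2[WM_l(\sigma_i(t))W]_{ii},$$
where $\delta_{ij}$ is the Kronecker symbol. Since $M_0(t)=I$ for $t\ge1$ and $\sigma_i(t)\to\infty$, induction on $l$ shows that $M_l(t)\ge X_l$ for all sufficiently large $t$.

*The test kernel.* Write $(A,B)_t=\sum_{s=1}^t\mathrm{Tr}[A(t,s)^\top B(t,s)]$, with norm $\|\cdot\|_t$. For an integer $h\ge1$, put
$$H=\sum_{l<h}G_l,\qquad Z(t,s)=\frac1\mu\sum_{k\in\mathcal S}z_k^{t-s}v_kv_k^\top.$$
Expanding $\|\Psi G-H-Z\|_t^2\ge0$ and using $\Psi Z=Z$, we obtain
$$\mathbb E\|\Psi x(t)\|^2\ge\big[2(G,H)_t-\|H\|_t^2\big]+\sum_{k\in\mathcal S}\Lambda_k(t)-2(H,Z)_t-2((I-\Psi)G,H)_t.\tag{10}$$
We bound the four terms in turn.

- Since $0\le H\le G$, the first term is at least $\|H\|_t^2\ge\sum_{l<h}\mathrm{Tr}\,M_l(t)$. For large $t$, Lemma 2 shows that this is at least $\mathrm{Tr}\,X-nq^h/(1-q)$.
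- By Lemma 4, the lower time mean of the second term is at least $\mathcal K/\mu-n/(2\mu)$. Here we use that each mode outside $\mathcal S$ contributes less than $1/2$ to $\mathcal K$.
- The entries of $H(t,\cdot)$ are nonnegative and sum to at most $nh$. Those of $Z$ are at most $1/\mu$. Hence $(H,Z)_t\le nh/\mu$.
- A unit impulse at one agent has mass one and keeps all states and registers nonnegative. Thus the column sums of $G(t,s)$ are at most one, and the entries of $(I-\Psi)G$ are at most $1/n$. Hence $((I-\Psi)G,H)_t\le h$.

Altogether,
$$\rho(J)\ge\mathrm{Tr}\,X+\frac{\mathcal K}\mu-n\Big[\frac{q^h}{1-q}+\frac{2h+\frac12}\mu+\frac{2h}n\Big].$$
Choose $h=\lceil\ln\ell/\ln(1/q)\rceil$.

**Proof of 3).** Now every $k\ge2$ lies in $\mathcal S$. Apply the preceding argument to the scalar system of mode $k$. Its response is $v_k^\top Gv_k$, and (9) holds with $W$ replaced by $\phi_k\in[0,1)$. The matrix $X_l$ becomes $(q\phi_k^2)^l$, and $Z$ becomes $z_k^{t-s}/\mu$. There is no projection, so the last term of (10) is absent. We get
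$$\rho_k(J)\ge\frac1{1-q\phi_k^2}+\frac1{2\mu\beta\lambda_k}-\frac{q^h}{1-q}-\frac{2h}\mu.$$
Choose $h=\lceil\ln m/\ln(1/q)\rceil$ and sum over $k$. ∎

For large gains, the best common order can be identified exactly. Note that depth one has metric $\sum_k\varpi_1(\phi_k)$, by Theorem 2 with $m=1$.

**Theorem 5.** *For every $m$ and every common order,*
$$\sum_{k=2}^n\varpi_1(-|\phi_k|)\le\rho(J)\le\sum_{k=2}^n\varpi_1(|\phi_k|).$$
*Thus depth one minimizes $\rho$ among common orders when $1/\lambda_2\le\beta<2/\lambda_n$, and maximizes it among common orders when $\beta\le1/\lambda_n$.*

*Proof.* Fix a deterministic common order and a mode, and write the scalar registers as $\phi y_j$. With $J=J(t)$, the update is
$$x(t+1)=\phi(\alpha x+\bar\alpha y_J)+\omega,\qquad y_J(t+1)=x(t).$$
At time $t$, let $a=\mathbb Ex^2$, $b=\mathbb Ey_J^2$, $c=\mathbb E[xy_J]$ and $c^+=\mathbb E[x(t+1)x(t)]$. These sequences are bounded by (3), and
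$$a(t+1)=1+\phi^2(\alpha^2a+\bar\alpha^2b+2\alpha\bar\alpha c),\qquad c^+=\phi(\alpha a+\bar\alpha c).\tag{11}$$
Take time means along an arbitrary sequence of horizons, as in Definition 1.

We use a storage function that is quadratic in the covariances:
$$\Gamma=\sum_j(\mathbb E[xy_j])^2+\bar\alpha\sum_{j<l}(\mathbb E[y_jy_l])^2.$$
For $l\ne J$, let $A=\mathbb E[xy_l]$ and $B=\mathbb E[y_Jy_l]$. In one step, their contribution $A^2+\bar\alpha B^2$ becomes $\phi^2(\alpha A+\bar\alpha B)^2+\bar\alpha A^2$, which is no larger by convexity. The only other change replaces $c^2$ by $(c^+)^2$. Hence $\Gamma(t+1)-\Gamma(t)\le(c^+)^2-c^2$, and so
$$\langle c^2\rangle\le\langle(c^+)^2\rangle.\tag{12}$$

For $s=1,2$, the bounded quantity $\sum_j(\mathbb Ey_j^2)^s$ changes by $a^s-b^s$ in each step. Therefore $\langle a\rangle=\langle b\rangle$ and $\mathrm{sd}(a)=\mathrm{sd}(b)$. The first equation in (11) then gives
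$$\mathrm{sd}(a)\le q\,\mathrm{sd}(a)+(1-q)\,\mathrm{sd}(c),$$
so $\mathrm{sd}(a)\le\mathrm{sd}(c)$. The second equation gives $\mathrm{sd}(c^+)\le\mathrm{sd}(c)$. Together with (12), this implies $\langle c\rangle^2\le\langle c^+\rangle^2$.

Since $\langle a\rangle\ge1$, we may put $\kappa=\langle c\rangle/\langle a\rangle$. We have shown that $\kappa^2\le\phi^2(\alpha+\bar\alpha\kappa)^2$, which means
$$-\frac{\alpha|\phi|}{1+\bar\alpha|\phi|}\le\kappa\le\frac{\alpha|\phi|}{1-\bar\alpha|\phi|}.$$
Averaging (11) gives $1/\langle a\rangle=1-q\phi^2-(1-q)\phi^2\kappa$. Comparison with (8) for $m=1$ yields
$$\varpi_1(-|\phi|)\le\langle a\rangle\le\varpi_1(|\phi|).$$
This holds for every limit point of the time averages, so it can be summed over the modes. Random common orders follow from Fatou's lemma and its reverse form, which applies by (3). ∎

The two regimes found in [1] therefore behave differently. For large gains, depth one remains optimal against all common orders and for all memory factors. For small gains, the largest fixed depth can be far from optimal, as we now quantify.

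## V. Discussion

### A. Stars, Rings and Chains

Take unit edge weights and $n\ge3$. The star has eigenvalue $1$ with multiplicity $n-2$, and $\beta<2/n$. By Lemma 3, each of these modes contributes at least $\sqrt n/2$ under any fixed depth.

The nonzero eigenvalues of the ring and the chain are $4\sin^2(\pi j/n)$ and $4\sin^2(\pi j/(2n))$, respectively, for $1\le j<n$. In both cases $\beta<2/3$. A mode with $j\le n/6$ has $\phi\ge0$ and $1-\phi^2\le\frac43(2\pi j/n)^2$, so it contributes at least $n/(8j)$.

Combining these bounds with (7) gives the following table. The second column holds for every admissible $\alpha$ and $\beta$ and every depth. The last three columns use $\alpha=1/2$ and $m=n$.

| Graph | Lower bound on $\rho$, fixed depth | $\beta$ | $\mathcal K$ | Upper bound on $\rho(J^{\rm sh})$ |
|---|---|---|---|---|
| Star | $(n-2)\sqrt n/2$ | $1/n$ | $(n-1)^2/2$ | $3(n-1)$ |
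| Ring | $(n/8)\ln(n/6)$ | $1/4$ | $(n^2-1)/6$ | $\frac73(n-1)$ |
| Chain | $(n/8)\ln(n/6)$ | $1/4$ | $(n^2-1)/3$ | $\frac83(n-1)$ |

On these graphs $\mathcal K$ is at least of order $n^2$ for every admissible gain. By statement 1) of Theorem 4, no order achieves bounded variance per agent with $o(n)$ registers.

The effect is visible at moderate sizes. For the star with $n=100$, $\alpha=1/2$ and $\beta=0.01$, each slow mode has variance above $7.08$ at every fixed depth. Formula (6) gives approximately $6.21$, $2.88$ and $2.05$ for $m=20$, $100$ and $1000$.

### B. Deterministic Orders

Randomness is not essential to Theorem 2. A sequence over $\{1,\dots,m\}$ is *normal* if every word of length $B$ has frequency $m^{-B}$, for every $B$. Champernowne's construction [19] gives an explicit example.

**Corollary 1.** *Every normal common order has metric $\sum_{k\ge2}\varpi_m(\phi_k)$. Periodic de Bruijn sequences of span $B$ approach this value as $B\to\infty$.*

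*Proof.* Apply a unit impulse to the scalar system and then read a word $w$ of length $B$. Let $h_B(w)$ be the sum of squares of the first $B$ states, and let $\mathcal E_B(w)$ be the energy left afterwards. By (5), the sum of squares of the whole response lies between $h_B(w)$ and $h_B(w)+\mathcal E_B(w)/(1-\phi^2)$, however the order continues.

Suppose all words of length $B$ are equally frequent. Then every limit point of the time-averaged variance lies between $\mathbb Eh_B$ and $\mathbb Eh_B+\mathbb E\mathcal E_B/(1-\phi^2)$, with $w$ uniform. By Theorem 2, $\mathbb Eh_B\to\varpi_m(\phi)$. Also $\mathbb E\mathcal E_B\to0$, because $\sum_B\mathbb E\mathcal E_B$ is the finite steady-state energy under $J^{\rm sh}$. ∎

### C. Shared versus Independent Randomness

When $\beta\le1/d_{\max}$, induction gives $X_l\le q^lW^{2l}$ entrywise. Hence $\mathrm{Tr}\,X\le\Phi+1/(1-q)$, and giving up coordination costs nothing per agent as $m,n\to\infty$.

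It can strictly help. On a vertex-transitive graph, uniqueness in Lemma 2 forces $\mathrm{Diag}(WXW)$ to be a multiple of $I$. For $\alpha=1/2$, solving for this multiple gives
$$\frac{\mathrm{Tr}\,X}n=\frac s{2-s},\qquad s=\frac1n\mathrm{Tr}\,(I-W^2/4)^{-1}.$$
On long rings with $\beta=1/4$, this tends to about $1.261$, while $\Phi/n$ tends to about $1.307$.

### D. Scope of the Results

Capacity is measured here by the number of stored values. Under random reading, the age of a recalled value is asymptotically geometric with mean $m$, so it is not bounded by $m$.

Shuffling does not remove the slowdown caused by memory. As $\beta\lambda_k\to0$, the expected state of mode $k$ has a pole at $1-\beta\lambda_k/\mu+o(\beta\lambda_k)$, as the polynomial $\chi$ in Appendix C shows. Fixed depth $m$ has the same expansion.

Finally, we do not claim that a random order is exactly optimal for finite $m$. Outside the gain ranges of Theorems 4 and 5, our guarantee of near-optimality is the constant factor in statement 1) of Theorem 4.

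## VI. Conclusion

On undirected networks, the order in which a finite memory is read can change the $H_2$ metric by an unbounded factor. Among orders independent of the noise, shared random reading has an explicit metric and is within a constant factor of the optimum for every $0<\beta<2/\lambda_n$. Random reading is asymptotically optimal for small gains, while depth one is the best common order for $\beta\ge1/\lambda_2$. Sharp optima for intermediate gains, directed graphs and orders that depend on the stored values remain open.

## Appendix A: Proof of Theorem 1

Summing (5) shows that $\Psi x\to0$ and $\varphi-p\to0$. Hence also
$$x(t+1)-x(t)=-\beta Lx-\bar\alpha(\varphi-p)\to0.$$

Subtracting one constant from all states and registers gives another trajectory, so we may assume that the initial average is zero. The mass is then zero.

Let $t\to\infty$ along the starting times of the windows. The value $r_{i,j}(t)$ equals $p_i(t')$ for some $t'\in[t,t+B)$, so it differs from $x_i(t)$ by $o(1)$. All states and registers at time $t$ are thus within $o(1)$ of one another. Since the mass is zero, they are all $o(1)$. The energy tends to zero along these times, and by monotonicity it tends to zero. ∎

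## Appendix B: Proof of Lemma 3

At depth $\theta$, the scalar impulse response has generating function $\sum_l\phi^lP^l$, where $P(z)=\alpha z+\bar\alpha z^{\theta+1}$. The variance is $\sum_{l,l'}\phi^{l+l'}(P^l,P^{l'})$, where $(\cdot,\cdot)$ is the inner product of coefficient sequences. These inner products lie in $[0,1]$, and
$$\|P^l\|_2^2=\frac1{2\pi}\int_0^{2\pi}\Big(\cos^2\frac\upsilon2+(2\alpha-1)^2\sin^2\frac\upsilon2\Big)^l\,d\upsilon\ge\binom{2l}l4^{-l},$$
with equality for $\alpha=1/2$. Since $\sum_l\binom{2l}l4^{-l}\phi^{2l}=(1-\phi^2)^{-1/2}$, dropping the terms with $l\ne l'$ proves the bound for $\phi\ge0$.

All exponents in $P^l$ are congruent to $l$ modulo $\theta$. Each term with $l\ne l'$ therefore vanishes once $\theta>|l-l'|$. Dominated convergence gives the limit for every $|\phi|<1$. ∎

## Appendix C: Proof of Theorem 3

Assume $m\ge\max\{2,1/\alpha\}$. Let $\bar r$ be the vector of register means, and put $\xi=p-\bar r$ and $\varepsilon=\varphi-\bar r$. Then
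$$x(t+1)=\alpha Wx+\bar\alpha\bar r+\bar\alpha\xi+\omega,\qquad \bar r(t+1)=\bar r+(\varepsilon-\xi)/m.\tag{13}$$

Given the noise and the indices before time $t$, the variables $\xi_i(t)$ are independent and centered. Thus all the variables $\xi_i(t)$ and $\omega_j(s)$ are mutually uncorrelated. Put
$$\nu_i(t)=\mathbb E\,\xi_i(t)^2=\mathbb E\,\frac1m\sum_j(r_{i,j}-\bar r_i)^2.$$
The mean square deviation of the new registers about their own mean is at most that about the old mean. Hence
$$\nu_i(t+1)\le\Big(1-\frac1m\Big)\nu_i(t)+\frac1m\mathbb E\,\varepsilon_i(t)^2.\tag{14}$$

*Transfer functions.* System (13) is time-invariant, with inputs $\omega$ and $\xi$. Define
$$\chi=(\zeta-\alpha\phi)(\zeta-1)+\frac{\zeta-\phi}m,\quad \eta=\frac{\zeta-\phi}{m\chi},\quad F_0=\frac1{\zeta-\alpha\phi},\quad F=\frac{\zeta-1}\chi=F_0(1-\eta).$$
In a mode with eigenvalue $\phi$, solving (13) gives
$$x=\frac{\zeta-1+1/m}\chi\,\omega+\bar\alpha F\xi,\qquad \varepsilon=\phi F\omega+(\bar\alpha\phi F+\eta)\xi.\tag{15}$$
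For $|\phi|<1$, Lemma 1 applies with
$$c_0=\phi\Big(\alpha-\frac1m\Big),\quad \chi(1)=\frac{1-\phi}m,\quad \chi(-1)=2(1+\alpha\phi)-\frac{1+\phi}m\ge2\min\{\alpha,\bar\alpha\}.$$
Here $|c_0|\le\alpha$ and $m(1-c_0)=\mu+(1-\phi)(m\alpha-1)\ge\mu$. Uniformly in $\phi$, we obtain $\|\eta\|_2^2=O(1/m)$ and
$$\|F\|_2^2=\frac1{1-\alpha^2\phi^2}+O(1/m),\qquad \Big\|\frac{\zeta-1+1/m}\chi\Big\|_2^2\le\frac1{2\mu(1-\phi)}+\|F\|_2^2.\tag{16}$$
The impulse coefficients are polynomials in $\phi$, so the bound on $\|\eta\|_2$ extends to $\phi=1$ by Fatou's lemma.

We also have $|\eta_t|\le2/m$. Indeed, $-\eta$ is the transfer function from $\xi$ to $\bar r$. A unit impulse produces $(x,\bar r)=(\bar\alpha,-1/m)$, and $|x|+\bar\alpha m|\bar r|$ does not increase afterwards.

*Bounding $\nu$.* For a transfer function $T$ with impulse coefficients $T_t(\phi)$, put $\mathcal H[T]=\sum_tT_t(W)\circ T_t(W)$. Let
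$$A=\mathcal H[\phi F_0]=\sum_{t\ge0}\alpha^{2t}\,W^{t+1}\circ W^{t+1}.$$
Its row sums are at most $1/(1-\alpha^2)$.

The two transfer functions to $\varepsilon$ in (15) have the form $T^0+\Delta$, with $T^0=\phi F_0$ and $T^0=\bar\alpha\phi F_0$, respectively. In both cases $|T_t^0|\le\alpha^{t-1}$, and $\Delta$ is the convolution of $\eta$ with a sequence whose absolute sum is $O(1)$. Thus $\sup_t|\Delta_t|$ and $\sum_t\Delta_t^2$ are $O(1/m)$ on the spectrum of $W$. By Cauchy–Schwarz, the $i$th absolute row sum of $\mathcal H[T^0+\Delta]-\mathcal H[T^0]$ is at most
$$\sum_t\Big(2\|T^0_t(W)\mathbf e_i\|\,\|\Delta_t(W)\mathbf e_i\|+\|\Delta_t(W)\mathbf e_i\|^2\Big)=O(1/m).$$
Consequently, if $\nu(s)\le\hat\nu$ for all $s\le t$, then
$$\big(\mathbb E\,\varepsilon_i(t)^2\big)_{i}\le A(\mathbf 1+\bar\alpha^2\hat\nu)+\frac{C_1}m\big(1+\|\hat\nu\|_\infty\big)\mathbf 1,\tag{17}$$
where $C_1$ depends only on $\alpha$.

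The row sums of $\bar\alpha^2A$ are at most $\bar\alpha/(1+\alpha)<1$. Hence $\nu^*=A(\mathbf 1+\bar\alpha^2\nu^*)$ has a unique solution, and $0\le\nu^*\le\mathbf 1/(2\alpha\bar\alpha)$. Put
$$\hat\nu=\nu^*+\frac{C_2}m\mathbf 1,\qquad C_2=\frac{1+\alpha}{2\alpha}\,C_1\Big(2+\frac1{2\alpha\bar\alpha}\Big).$$
For $m\ge C_2$, the right side of (17) is at most $\hat\nu$. Since $\nu(0)=0$, induction with (14) gives $\nu(t)\le\hat\nu$ for all $t$.

*Conclusion.* The matrix $Y=\sum_{t\ge0}\alpha^{2t}W^t(I+\bar\alpha^2\mathrm{diag}(\nu^*))W^t$ satisfies $\mathrm{Diag}(WYW)=\mathrm{diag}(\nu^*)$. Hence $Y=I+\mathcal M(Y)$, and $Y=X$ by Lemma 2. For $k\ge2$, (15) and (16) now give
$$\mathbb E(v_k^\top x(t))^2\le\frac1{2\mu\beta\lambda_k}+\frac{1+\bar\alpha^2v_k^\top\mathrm{diag}(\nu^*)v_k}{1-\alpha^2\phi_k^2}+O(1/m).$$
The middle term equals $v_k^\top Xv_k$. Summing over $k\ge2$ and using $X\succeq0$ completes the proof. ∎

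## Appendix D: Proof of Lemma 4

Drop the index $k$, and let $y(t)=\sum_{s=1}^tz^{t-s}G(t,s)v$. This is the state of a modified system. Each of its steps performs the noise-free update, multiplies all states and registers by $z$, and adds $v$ to the state.

Let $u$, $S$, $R$ and $\mathcal E$ refer to this system. By (5), $\sqrt{\mathcal E(t+1)}\le z\sqrt{\mathcal E(t)}+1$, so all its signals are bounded. By (4),
$$y(t+1)=zu+v,\qquad S(t+1)=z(S+Wy-u),\qquad R(t+1)\le z^2\big(R+\|Wy\|^2-\|u\|^2\big).$$
Take time means along an arbitrary sequence of horizons. Then
$$\langle y\rangle=z\langle u\rangle+v,\quad \langle S\rangle=\frac z{1-z}\big(W\langle y\rangle-\langle u\rangle\big),\quad \frac{1-z^2}{z^2}\langle R\rangle\le\langle\|Wy\|^2\rangle-\langle\|u\|^2\rangle.$$

By Cauchy–Schwarz, $\langle R\rangle\ge\|\langle S\rangle\|^2/(\bar\alpha m)$. Also $\mathrm{sd}(Wy)\le\mathrm{sd}(y)=z\,\mathrm{sd}(u)\le\mathrm{sd}(u)$. With $\gamma=\bar\alpha m(1-z)/(1+z)$, it follows that
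$$\|W\langle y\rangle-\langle u\rangle\|^2\le\gamma\big(\|W\langle y\rangle\|^2-\|\langle u\rangle\|^2\big).$$

On the $W$-invariant subspace $v^\perp$, the component of $\langle y\rangle$ is $z$ times that of $\langle u\rangle$. This subspace therefore contributes a nonpositive amount to the right side. Put $Y=v^\top\langle y\rangle$, $U=v^\top\langle u\rangle$ and $\Delta=\phi Y-U$. We obtain
$$\Delta^2\le\gamma(\phi^2Y^2-U^2)=\gamma\Delta(2\phi Y-\Delta)\le2\gamma\phi Y\Delta.$$
Hence $\Delta=\tau\phi Y$ for some $\tau\in[0,2\gamma]$, and
$$1=Y-zU=Y(1-z\phi+z\tau\phi).$$

Since $\phi\ge0$ and $z\tau\le\bar\alpha m(1-z)$, the last factor is positive and at most
$$1-\phi+\phi\mu(1-z)=1-\phi^2.$$
Thus $Y\ge1/(1-\phi^2)$.

Finally, $z\ge\phi$ gives $\mu(1-z^2)=(1-\phi)(1+z)\ge1-\phi^2$. Therefore
$$\langle\Lambda\rangle=\frac{2Y}\mu-\frac1{\mu^2(1-z^2)}\ge\frac1{\mu(1-\phi^2)}.$$
The horizons were arbitrary, and $1-\phi^2\le2\beta\lambda$, so the lemma follows. ∎
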